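# The Sample Complexity of Learning from Aggregate Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many *bags* of instances are needed to learn an individual-level classifier when each bag carries only an aggregate observation of its labels. For binary labels, one formula answers this question for every bag size, every deterministic or randomized aggregate, and every class of VC dimension at least four. It involves a truncated mutual information between the aggregate and a noisy copy of the labels. The upper and lower bounds match up to constants that depend on neither the aggregate nor the bag size, and the labels within a bag may be arbitrarily dependent. For multiclass labels, the corresponding formula governs learning *up to a linear map*, with a logarithmic loss. For one-bit aggregates with nondegenerate output, the formula reduces to noise stability: the required number of bags diverges with the bag size exactly when the aggregate is *noise sensitive*.

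## 1 Introduction

Labels are often released only for groups. A data holder may publish counts, a laboratory may test pooled samples, and an annotator may only compare instances. Zhang et al. (2020) placed these problems in one framework, in which a bag of $K$ instances is observed together with a function of its hidden labels. They showed that maximum likelihood is *consistent up to an equivalence relation*. That guarantee is asymptotic and assumes a correctly specified model. It does not say how much supervision a given aggregate provides.

For particular aggregates, much is known. Blum and Kalai (1998) reduced multiple instance learning to learning with label noise. Bao et al. (2018) and Cui et al. (2020) analyzed similar pairs and triplets. For label proportions, Applebaum et al. (2025) obtained bounds in which the number of bags does not grow with $K$. Chen et al. (2026) extended such bounds to labels permuted along a candidate graph, with lower bounds for certain graphs and a class of VC dimension one. Each of these analyses uses the structure of its own aggregate.

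For general aggregates, the known results are less precise. Wei et al. (2023) rewrote the risk using posterior weights that must themselves be estimated. Wang et al. (2023) characterized realizable learnability. For $C$ classes and dimension $d$, their general bound is of order $C^{2K-2}d/\varepsilon^K$ up to logarithms, and it improves under further conditions. Sabato and Tishby (2012) studied prediction of the bag label. For $K=1$, van Rooyen and Williamson (2015) bounded the cost of label corruption from above and below by different functionals of the channel.

In this paper we characterize the agnostic sample complexity for all aggregates at once. First, we define the *aggregate information* and prove that it determines the sample complexity of binary classification (Theorem 5). The upper bound comes from a general method that converts any aggregate into pseudo-labels. Next, we extend the characterization to multiclass labels (Theorem 7). Finally, we evaluate it for several families of aggregates (Table 1).

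## 2 Problem setting

**Table 1: Order of the number of bags $n(\varepsilon,r)$ for a class of VC dimension $d$.** Here $\varepsilon$ is the accuracy and $r$ is the signal level (Definition 3). The prior is $\pi=1/2$, except that $\pi\in[1/4,3/4]$ in rows where it appears. No constant depends on $K$.

| Aggregate observation | Number of bags |
|---|---|
| Any aggregate | $D/I_D(\Theta(r))$, where $D=dr^2/\varepsilon^2$ |
| One bit $T$, with variance bounded below | $D/S_T(\Theta(r^2))$, where $S_T$ is noise stability |
| Majority, label proportion | $d/\varepsilon^2$ |
| Pairwise similarity, triplet comparison | $d/\big(\varepsilon^2((2\pi-1)^2+r^2)\big)$ |
| Recursive majority of three | $K^{\log_3(4/3)}\,d/\varepsilon^2$ |
| Parity | $d/\big(\varepsilon^2\,\Theta(r)^{2K-2}\big)$ |
| Group-specific label rate $\theta$ | $1/\mathbb E\min\{1,K\varepsilon^2(\theta-\pi)^2/d\}$ |

### 2.1 Notation

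A bag consists of features $X_{1:K}$, hidden labels $Z_{1:K}$ in a finite set $\mathcal Z$, and an aggregate observation $Y$ in an arbitrary space. We write $\Pi$ for the law of $(Z_{1:K},Y)$. The learner receives $n$ independent copies of $(X_{1:K},Y)$.

The class $\mathcal H$ consists of functions $\mathcal X\to\{0,1\}$, has VC dimension $d$, and satisfies the usual measurability conditions. We write $Pg=\int g\,dP$, and $[\cdot]$ is the indicator of a statement. The letters $c$ and $A$ denote positive universal constants that may change between occurrences.

### 2.2 Assumptions

**Assumption 1 (Class-conditional features).** *There are unknown distributions $P_z$ such that, given $(Z_{1:K},Y)$, the features are independent and $X_i\sim P_{Z_i}$.*

The law $\Pi$ is unrestricted. The model of Zhang et al. (2020) is the *independent case*, in which the labels are i.i.d. with some prior $\pi$.

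**Assumption 2 (Side information).** *The learner knows $\Pi$ and a prior $\pi$ with $p=\min_z\pi_z>0$, and may draw unlabeled points from $\bar P=\sum_z\pi_zP_z$.*

In the independent case, the bags themselves supply unlabeled points. The learner then needs only the aggregation rule and the class prior.

For $\mathcal Z=\{0,1\}$, write $\pi$ for $\pi_1$, and put
$$\Delta(h)=P_1h-P_0h,\qquad \Delta^*=\sup_{h\in\mathcal H}|\Delta(h)|.$$
The balanced accuracy of $h$, after the better of the two permutations of the classes, is $(1+|\Delta(h)|)/2$. Allowing this permutation is necessary already for pairwise similarity with $\pi=1/2$.

**Definition 3 (Sample complexity).** For $0<\varepsilon\le r$, let $n(\varepsilon,r)$ be the least $n$ for which some learner has the following guarantee. Whenever $\Delta^*\ge r$, it returns $\hat h:\mathcal X\to\{0,1\}$ with $|\Delta(\hat h)|\ge\Delta^*-\varepsilon$ with probability at least $9/10$.

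Every classifier succeeds when $\Delta^*<\varepsilon$. Thus $n(\varepsilon,\varepsilon)$ is the sample complexity with no assumption on $P_0,P_1$.

### 2.3 Aggregate information

A *probe* is a function $w:\mathcal Z\to[-1,1]$ with $\sum_z\pi_zw(z)=0$. Given $(Z_{1:K},Y)$, draw independent signs $U_i\in\{\pm1\}$ with means $w(Z_i)$. Let $Q_w$ be the law of $(U_{1:K},Y)$. Under $Q_0$ the signs are uniform and independent of $Y$, and
$$L_w(u,Y)=\frac{dQ_w}{dQ_0}(u,Y)=\mathbb E\Big[\prod_{i=1}^K\big(1+w(Z_i)u_i\big)\,\Big|\,Y\Big].$$

**Definition 4 (Aggregate information).** For $D\ge2$, let
$$I_D(w)=D\big(1-\mathbb E_{Q_w}L_w^{-1/D}\big).$$
For binary labels, $I_D(\gamma)$ refers to the probe $w(z)=\gamma(z-\pi)$.

This is the Hellinger divergence of order $1-1/D$, and it depends only on $\Pi$ and $w$. Since $D(1-e^{-x/D})$ increases to $x$ as $D\to\infty$,
$$\mathbb E_{Q_0}(\sqrt{L_w}-1)^2=I_2(w)\le I_D(w)\le\min\{D,\ \mathrm{KL}(Q_w\|Q_0)\}. \tag{1}$$
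In the independent case, the KL divergence is the mutual information between $U_{1:K}$ and $Y$. The truncation credits a bag with at most $D$ nats. By data processing, $I_D(tw)\le I_D(w)$ for $t\in[0,1]$.

## 3 Proposed method

We describe the learner for binary labels. The idea is to test whether a vector of signs is correlated with the hidden labels, and then to differentiate the test. Its gradient at a weak predictor serves as a vector of pseudo-labels. Training on pseudo-labels is familiar for proportions and permutations (Applebaum et al., 2025; Chen et al., 2026), where they are computed from the released labels. In general they must also depend on the features. For instance, the parity of two or more uniform labels is independent of each single label.

Set
$$N=nK,\quad \gamma=r/400,\quad D=dr^2/\varepsilon^2,\quad d'=D\log(2/p),\quad B=A_0d'.$$
The universal constants $A_0$ and $A_1$ are fixed in Appendix A.2. For $\mu\in[-1,1]^N$, let $\nu_\mu$ be the product measure on $\{\pm1\}^N$ with mean $\mu$.

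Pair each instance $X_i$ with a fresh unlabeled point $X_i'$, and assign it an independent uniform fold $F_i\in\{1,2,3\}$. For a function $g$, define $\xi^\ell(g)\in\mathbb R^N$ by
$$\xi^\ell(g)_i=[F_i=\ell]\,\big(g(X_i)-g(X_i')\big).$$

**Test polynomial.** Let $\Lambda(u)$ be the product of $L_w$ over the $n$ bags, with $w(z)=\gamma(z-\pi)$. Define
$$R=\{u\in\{\pm1\}^N:\Lambda(u)\ge e^B\},\qquad G(u)=\sqrt{\log\big(1/\nu_{u/2}(R)\big)}, \tag{2}$$
with $G=0$ if $R$ is empty. Extend $G$ multilinearly to $\mathbb R^N$, so that $G(\mu)=\mathbb E_{\nu_\mu}G$ on $[-1,1]^N$.

**Trial functions.** Let $\hat P$ be the empirical measure of $\lceil Ad\log(1/p\gamma)/(p\gamma)\rceil$ further unlabeled points. For $0\le k\le k_0=\lceil\log_4(1/\gamma)\rceil$, let $\mathcal H_k$ be a smallest $p4^{-k}$-net of $\mathcal H$ in the distance $\hat P(h\ne h')$. Put $\mathcal G_0=\{h/16:h\in\mathcal H_0\}$ and, for $k\ge1$,
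$$\mathcal G_k=\big\{2^{k/2}(h-h')/16:\ h\in\mathcal H_k,\ h'\in\mathcal H_{k-1},\ \hat P(h\ne h')\le5p4^{-k}\big\}.$$

**Pseudo-labels.** Draw $t_1,t_2,\dots$ independently and uniformly from $[-1,1]$. For each trial function $g$ and each $j$, compute $\nabla G(t_j\xi^1(g))$ and set its fold-1 coordinates to zero. Normalize it to unit Euclidean length, unless it is zero. Then set to zero all entries of absolute value greater than $\kappa=\gamma/\sqrt{d'}$. Call the result $a_{g,j}$.

**Selection and output.** Let $\hat a=a_{\hat g,\hat\jmath}$, where $(\hat g,\hat\jmath)$ maximizes
$$|\langle a_{g,j},\xi^2(g)\rangle|-2e_j,\qquad e_j=A_1\sqrt{d'j}.$$
The first term is bounded, so only finitely many $j$ matter. Put $\hat\Delta(h)=\langle\hat a,\xi^3(h)\rangle$, and return a maximizer $\hat h$ of $|\hat\Delta|$ over $\mathcal H$.

## 4 Sample complexity of learning from aggregate observations

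We now state the main result. Proofs are in Appendix A.

**Theorem 5 (Aggregate information determines the sample complexity).** *Let $\mathcal Z=\{0,1\}$, $d\ge4$, $0<\varepsilon\le r\le1/8$, and $D=dr^2/\varepsilon^2$. For every $K$, every $\Pi$, and every class $\mathcal H$ of VC dimension $d$,*
$$c\,\frac{D}{I_D(8r)}\ \le\ n(\varepsilon,r)\ \le\ A\log(2/p)\,\frac{D}{I_D(r/400)}.$$
*The method of Section 3 attains the upper bound. With that many bags and $\Delta^*\ge r$, with probability at least $9/10$ there is a scalar $s\ne0$ such that*
$$\sup_{h\in\mathcal H}|\hat\Delta(h)/s-\Delta(h)|\le\varepsilon/2. \tag{3}$$
*In the independent case, both bounds also hold without separate unlabeled data.*

For a fixed prior, the theorem has two useful extremes. At $r=\varepsilon$, the distribution-free sample complexity is
$$n(\varepsilon,\varepsilon)\asymp\frac{d}{I_d(\Theta(\varepsilon))}.$$
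For $K=1$ and $Y=Z_1$, this is the classical $d/\varepsilon^2$. If instead $r$ is fixed and $\varepsilon\to0$, the truncation disappears and the dependence on $\varepsilon$ becomes $1/\varepsilon^2$. One bag is then worth about $\mathrm{KL}(Q_w\|Q_0)/r^2$ labeled examples, where $w$ has amplitude $\Theta(r)$.

The only quantity left undetermined in (3) is a scalar. A sample of $O(1/\varepsilon^2)$ labeled examples per class, regardless of $d$ and $K$, estimates $\Delta(\hat h)$ and hence every $\Delta(h)$ within $O(\varepsilon)$. This also yields the ordinary error rate, which equals $\pi+(1-2\pi)\bar Ph-2\pi(1-\pi)\Delta(h)$.

With $C$ classes, the scalar becomes a matrix. Let
$$\Gamma(h)=(P_zh-\bar Ph)_{z\in\mathcal Z}\in\mathbb R^C.$$
Together with $\bar P$, the map $\Gamma$ determines the confusion matrix of every classifier whose decision regions belong to $\mathcal H$.

**Definition 6 (Learning up to a linear map).** A learner has *linear error* $\varepsilon$ if, for all $(P_z)$, it returns a map $\hat\Gamma:\mathcal H\to\mathbb R^C$ with the following property. With probability at least $9/10$, some $C\times C$ matrix $M$ satisfies $\sup_h\|\Gamma(h)-M\hat\Gamma(h)\|_\infty\le\varepsilon$.

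**Theorem 7 (Multiclass labels).** *Let $C,d\ge2$ and $0<\varepsilon\le1/32$. Let $I_d^*(\gamma)$ be the minimum of $I_d(w)$ over probes with $\|w\|_\infty=\gamma$. For every $K$, $\Pi$ and $\mathcal H$, linear error $\varepsilon$ is achievable whenever*
$$n\ge AC\log\Big(\frac{nK}{p\varepsilon}\Big)\frac{d}{I_d^*(\varepsilon/(6C))}.$$
*If $d\ge100C$, it requires $n\ge c\,d/I_d^*(32\varepsilon)$.*

## 5 Realizations of learning from aggregate observations

We now evaluate the aggregate information for binary labels and obtain the rows of Table 1.

### 5.1 Classification via one-bit observations

**One-bit observations** have the form $Y=T(Z_{1:K})\in\{0,1\}$, with independent labels. Obtain $Z'_{1:K}$ by keeping each label with probability $\rho$ and resampling it otherwise. The normalized noise stability is
$$S_T(\rho)=\operatorname{Corr}\big(T(Z_{1:K}),T(Z'_{1:K})\big)=\sum_{k\ge1}W_k\rho^k,$$
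where $W_k$ is the fraction of the variance of $T$ at Fourier degree $k$ (O'Donnell, 2014).

**Proposition 8 (One bit is worth its noise stability).** *Let $q=\min_y\Pr(Y=y)>0$ and $\rho=\pi(1-\pi)\gamma^2$. Then $\frac q4S_T(\rho)\le I_D(\gamma)\le S_T(\rho)$.*

Take $\pi=1/2$ and a sequence $T_K$ with $q$ bounded below. The sequence is *noise sensitive* if $S_{T_K}(\rho)\to0$ for some $\rho\in(0,1)$. The choice of $\rho$ is immaterial, because $S_T(\rho)^a\le S_T(\rho^a)\le S_T(\rho)$ for $a\ge1$. Hence, for fixed $d,\varepsilon,r$, **the number of bags tends to infinity if and only if $T_K$ is noise sensitive.**

Benjamini et al. (1999) proved that a monotone sequence is noise sensitive exactly when $W_1\to0$. For monotone aggregates, the number of bags therefore diverges if $W_1\to0$, and has the fully supervised order $d/\varepsilon^2$ if $W_1$ is bounded below.

Parity has $S_T(\rho)=\rho^K$. For recursive majority of depth $\ell$, with $K=3^\ell$, the function $S_T$ is the $\ell$-fold iterate of $\rho\mapsto\frac34\rho(1+\rho^2/3)$. For $\rho\le1/4$ the iterates decay geometrically, so $S_T(\rho)\asymp(3/4)^\ell\rho$.

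### 5.2 Classification via pairwise similarity and triplet comparison

**Similarity and triplet observations** are $[Z_1=Z_2]$ and $[Z_1=Z_2\ne Z_3]$. With $s_i=2Z_i-1$, they equal $(1+s_1s_2)/2$ and $(1+s_1s_2-s_1s_3-s_2s_3)/4$. Put $b=2\pi-1$. The ratios $W_1:W_2$ are $2b^2:(1-b^2)$ and $4b^2:3(1-b^2)$, respectively.

For $\pi\in[1/4,3/4]$, both aggregates have $S_T(\rho)\asymp b^2\rho+\rho^2$. With balanced classes, the distribution-free cost is thus $d/\varepsilon^4$. It falls to $d/\varepsilon^2$ once $\mathcal H$ contains a classifier with constant advantage.

### 5.3 Classification via unordered labels

**Unordered observations** depend on the labels only through their sum, possibly with added randomness.

**Proposition 9 (An unordered bag is worth at most a constant number of labels).** *In the independent case, every unordered observation satisfies $I_D(\gamma)\le\gamma^2/3$. Hence $n(\varepsilon,r)\ge cd/\varepsilon^2$ for every $K$.*

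At $\pi=1/2$, the majority bit has constant correlation with the sum, so $W_1\ge c$. It is therefore as useful as the exact proportion, up to a constant factor.

### 5.4 Classification via group rates

**Group rates** arise in ecological inference. Each bag has a random rate $Y=\theta$, and its labels are i.i.d. Bernoulli$(\theta)$ given $\theta$. The labels are then dependent.

**Proposition 10 (Value of a group rate).** *In this model, $I_D(\gamma)\asymp\mathbb E\min\{D,\ K\gamma^2(\theta-\pi)^2\}$.*

This example shows why the truncation is needed. Rare groups with unusual rates can make the KL divergence large, but the learner must still wait to see one.

## 6 Conclusions

The agnostic sample complexity of learning from aggregate observations is governed by one divergence, computed from the labels and the aggregate alone. The result is statistical, and we do not claim that the test polynomial can be evaluated efficiently. Constants appear inside the argument of $I_D$, which matters for aggregates of high degree such as parity. We leave open the factor $\log(2/p)$ for rare classes, the logarithm and the sharp dependence on $C$ in Theorem 7, and the extension to real-valued labels.

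## 7 Broader impact

The aggregate information lets a data holder assess the usefulness of a release rule before seeing any features. It is not a privacy guarantee. In particular, enlarging the bags under a noise-stable rule does not prevent anyone from learning an individual-level predictor.

# Appendix

## A Proofs

The standard facts (F1)–(F5) are stated in Appendix B. In Sections A.1–A.3, $(Z,Y)$ denotes the labels and aggregates of all $n$ bags.

### A.1 Proof of Theorem 5: lower bound

Let $\mathbf Q_w$ be $Q_w^{\otimes n}$, extended by independent auxiliary randomness whose law does not depend on $w$.

**Lemma 11.** *Let $0<\alpha\le1$ and $D\ge8/\alpha$. If an event $E$ has $\mathbf Q_w(E)\ge1/2$ and $\mathbf Q_0(E)\le e^{-\alpha D}$, then $nI_D(w)\ge\alpha D/16$.*

*Proof.* Let $\Lambda=d\mathbf Q_w/d\mathbf Q_0$. We have $\mathbf Q_w(E,\ \Lambda\le e^{\alpha D/2})\le e^{-\alpha D/2}\le1/4$. Thus $\mathbf Q_w(\Lambda>e^{\alpha D/2})\ge1/4$.

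The variable $1-\Lambda^{-1/D}+(\Lambda^{-1}-1)/D$ is nonnegative by concavity of $x^{1/D}$. When $\Lambda>e^{\alpha D/2}$, it is at least $1-e^{-\alpha/2}-1/D\ge\alpha/4$. Since $\mathbb E_{\mathbf Q_w}\Lambda^{-1}\le1$,
$$\alpha/16\le1-\mathbb E_{\mathbf Q_w}\Lambda^{-1/D}=1-(1-I_D(w)/D)^n\le nI_D(w)/D.\qquad\square$$

**Hard distributions.** Let $m=\lfloor d/2\rfloor-1\ge d/5$. Name $2m+2$ shattered points $(j,u)$, with $0\le j\le m$ and $u=\pm1$. For $\sigma\in\{\pm1\}^m$, define $P_z$ as follows. The index $J$ equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,m\}$. The sign $u$ has mean $8r(z-\pi)$ if $J=0$, and mean $8\varepsilon\sigma_J(z-\pi)$ otherwise. The distribution $\bar P$ does not depend on $\sigma$.

With $b_j=h(j,1)-h(j,-1)\in\{0,\pm1\}$, we have
$$\Delta(h)=2rb_0+\frac{2\varepsilon}{m}\sum_{j=1}^m\sigma_jb_j,\qquad\Delta^*=2r+2\varepsilon.$$
Therefore $h$ succeeds exactly when
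$$b_0\sum_{j=1}^m\sigma_jb_j\ge m/2. \tag{4}$$
If $\sigma$ is uniform and independent of $h$, symmetry and Hoeffding's inequality bound the probability of (4) by $q=\min\{1/2,e^{-d/40}\}$.

**A test from a learner.** Let $w(z)=8r(z-\pi)$ and $\rho=\varepsilon/r$. Given $(U,Y)$, independently draw a uniform $\sigma$, indices $J_i$, and signs $\omega_i$ of mean $\rho$. Set $X_i=(0,U_i)$ if $J_i=0$, and $X_i=(J_i,\sigma_{J_i}\omega_iU_i)$ otherwise. Run the learner on these bags with simulated unlabeled data. Let $f$ be the conditional probability of (4) given $(U,Y,J)$.

Under $\mathbf Q_w$, the bags follow the hard distribution indexed by $\sigma$. Hence $\mathbb Ef\ge9/10$ and $\mathbf Q_w(f\ge4/5)\ge1/2$.

Under $\mathbf Q_0$, condition on $Y$, on $J$, and on the $U_i$ with $J_i=0$. As a function of the remaining uniform signs, $f=T_\rho f_0$. Here $T_\rho$ is the noise operator, and $f_0$ is the corresponding probability with all $\omega_i=1$. The learner's input is independent of $\sigma$, so $\mathbb Ef_0^2\le\mathbb Ef_0\le q$. By (F5) and Markov's inequality,
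$$\mathbf Q_0(f\ge4/5)\le\big(\tfrac54\sqrt q\big)^{1+\rho^{-2}}\le q^{\rho^{-2}/6}\le e^{-D/240}.$$
The middle step uses $5/4\le q^{-1/3}$.

If $D\ge1920$, Lemma 11 gives the bound. Otherwise, the two expectations of $f$ differ by at least $2/5$. Total variation is at most the Hellinger distance, whose square is subadditive over bags. So $nI_D(w)\ge nI_2(w)\ge4/25\ge cD$. $\square$

### A.2 Proof of Theorem 5: upper bound

We first establish two properties of the test polynomial. The proof of part (a) below adapts the entropic proof of the level-one inequality by Impagliazzo et al. (2014).

**Lemma 12.** *Construct $G$ by (2) from any probe $w$ with $\|w\|_\infty\le1/2$.*

*(a) For every $\mu\in[-1,1]^N$ and $x>0$,*
$$\|\nabla G(\mu)\|_2\le2,\qquad\operatorname{Var}_{\nu_\mu}G\le3,\qquad\nu_\mu(|G-G(\mu)|>x)\le2e^{-x^2/22}.$$

*(b) If $B\ge500$ and $nI_D(w)\ge B+tD$, then with probability at least $1-2e^{-t}$ over $(Z,Y)$,*
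$$G(0)-G(2w(Z))\ge\sqrt B/4.$$

*Proof.* (a) We may assume that $R$ is neither empty nor the whole cube. Fix a vertex $u$. Let $q_i$ be the probability that coordinate $i$ differs from $u_i$ under $\nu_{u/2}(\cdot\mid R)$. Without conditioning, this probability is $1/4$. Pinsker's inequality and superadditivity of relative entropy against a product measure give
$$2\sum_i(q_i-\tfrac14)^2\le\mathrm{KL}\big(\nu_{u/2}(\cdot\mid R)\,\|\,\nu_{u/2}\big)=G(u)^2.$$

Let $u^i$ be $u$ with coordinate $i$ flipped. Then
$$y_i:=\frac{\nu_{u^i/2}(R)}{\nu_{u/2}(R)}=3q_i+\frac{1-q_i}{3}=1+\frac83\Big(q_i-\frac14\Big)\ge\frac13.$$
Since $(\log y)^2\le(y-1)^2/y$, we get $\sum_i(\log y_i)^2\le\frac{32}{3}G(u)^2$. Also $|G(u)-G(u^i)|=|\log y_i|/(G(u)+G(u^i))$. Hence
$$\sum_i\big(G(u)-G(u^i)\big)^2\le11.$$
This bounds the gradient at the vertices, and $\nabla G(\mu)$ is an average of those gradients. The other two claims follow from (F4).

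(b) For every $Y$, Markov's inequality gives $\nu_0(R)\le e^{-B}$. Moreover,
$$\mathbf Q_w(U\notin R)\le e^{B/D}\,\mathbb E_{\mathbf Q_w}\Lambda^{-1/D}\le e^{(B-nI_D(w))/D}\le e^{-t}.$$
Thus $\nu_{w(Z)}(R)\ge1/2$ with probability at least $1-2e^{-t}$. Fix such a pair $(Z,Y)$, and note that $\mathbb E_{u\sim\nu_\mu}\nu_{u/2}(R)=\nu_{\mu/2}(R)$.

For $u\sim\nu_0$, we have $\nu_{u/2}(R)\le2e^{-B}$ with probability at least $1/2$. So $G(0)\ge\frac12\sqrt{B-1}$.

For $u\sim\nu_{2w(Z)}$, we have $\nu_{u/2}(R)\ge1/4$ with probability at least $1/3$. The variance bound then gives $G(2w(Z))\le\sqrt{\log4}+3\le5$. Finally, $\frac12\sqrt{B-1}-5\ge\sqrt B/4$. $\square$

The next lemma lets us evaluate $G$ outside the cube, using only variances.

**Lemma 13.** *Let $\|\mu\|_\infty\le1/2$. Let $(\eta_i,\zeta_i)$ be centered pairs, independent across $i$, with $\mathbb E\eta_i^2\le1/8$ and $\mathbb E\zeta_i^2\le1$. Then each of*
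$$\mathbb E\big(G(\mu+\eta)-G(\mu)\big)^2,\qquad\mathbb E\|\nabla G(\mu+\eta)\|_2^2,\qquad\mathbb E\langle\nabla G(\mu+\eta),\zeta\rangle^2$$
*is at most $4$.*

*Proof.* Write $G(\mu+\eta)=\sum_Sg_S\eta_S$, where $\eta_S=\prod_{i\in S}\eta_i$. By Lemma 12(a),
$$\sum_{S\ne\emptyset}g_S^2(3/4)^{|S|}\le\sum_{S\ne\emptyset}g_S^2\prod_{i\in S}(1-\mu_i^2)=\operatorname{Var}_{\nu_\mu}G\le3.$$
We also have $\langle\nabla G(\mu+\eta),\zeta\rangle=\sum_Sg_S\sum_{i\in S}\zeta_i\eta_{S\setminus i}$.

In all three expansions, terms indexed by distinct sets are orthogonal. A set of size $k\ge1$ contributes at most $g_S^2k^28^{-(k-1)}$ to each expectation. Since $k^2\le6^{k-1}$, this is at most $\frac43g_S^2(3/4)^k$. $\square$

From now on, $w(z)=\gamma(z-\pi)$. Put $v_i=Z_i-\pi$ and $\|g\|^2=\max_zP_zg^2$. By Assumption 1,
$$\mathbb E[g(X_i)-g(X_i')\mid Z,Y]=\Delta(g)v_i. \tag{5}$$

**Lemma 14.** *Let $A_0\ge4000^2$. Fix $(Z,Y)$ with $G(0)-G(2\gamma v)\ge\sqrt B/4$. Fix $g$ with $\|g\|\le1/4$ and $\beta=|\Delta(g)|\ge6\gamma$. With conditional probability at least $0.97$, some $j$ satisfies*
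$$|\langle a_{g,j},v\rangle|\ge\frac{\sqrt B}{4000\gamma}\qquad\text{and}\qquad\beta|\langle a_{g,j},v\rangle|\ge\frac{\sqrt{Bj}}{800}. \tag{6}$$

*Proof.* Let $x=\xi^1(g)$. Its coordinates are independent, with means $\Delta(g)v_i/3$ and second moments at most $1/12$. Note that $\beta\le1/2$. Put $t^*=6\gamma/\Delta(g)$ and $\tau=|t^*|\le1$, and let $J$ be the interval between $0$ and $t^*$. Then $\mathbb E[t^*x]=2\gamma v$.

Let $b(t)$ be $\nabla G(tx)$ with its fold-1 coordinates set to zero. The variables
$$\zeta_i=x_i-\tfrac12\Delta(g)v_i[F_i\ne1]$$
are centered and have second moments at most $1$. Integrating the gradient gives
$$G(t^*x)-G(0)=\frac{\Delta(g)}2\int_0^{t^*}\langle b(t),v\rangle\,dt+\int_0^{t^*}\langle\nabla G(tx),\zeta\rangle\,dt.$$

Apply Lemma 13 with $\mu=t\,\mathbb Ex$ and $\eta=t(x-\mathbb Ex)$. Both $G(t^*x)-G(2\gamma v)$ and the last integral have $L^2$ norm at most $2$, and $\mathbb E\|b(t)\|_2^2\le4$. By Chebyshev's and Markov's inequalities, with probability at least $0.98$,
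$$\frac\beta2\int_J|\langle b(t),v\rangle|\,dt\ge\frac{\sqrt B}{4}-40\ge\frac{\sqrt B}{8},\qquad\int_J\|b(t)\|_2^2\,dt\le400\tau.$$

Let $a(t)=b(t)/\|b(t)\|_2$, with $0/0=0$. Since $\beta\tau=6\gamma$, the Cauchy–Schwarz inequality yields
$$\frac1\tau\int_J\langle a(t),v\rangle^2dt\ge\frac{B}{(480\gamma)^2}.$$
Thus $y(t)=(2000\gamma)^2\langle a(t),v\rangle^2/B$ has average at least $12$ on $J$. Over the draw of the $t_j$,
$$\sum_{j\ge1}\Pr\big(y(t_j)\ge1+j\tau\big)\ge\frac12\int_J\Big(\frac{y(t)-1}{\tau}-1\Big)dt\ge5.$$
These events are independent. With probability at least $1-e^{-5}$, some $j$ therefore has
$$|\langle a(t_j),v\rangle|\ge\frac{\sqrt{B(1+j\tau)}}{2000\gamma}.$$

The entries of a unit vector that exceed $\kappa$ in absolute value have absolute sum at most $1/\kappa\le\sqrt B/(4000\gamma)$. Removing them loses at most half of this lower bound, which proves the first inequality in (6). For the second, multiply by $\beta=6\gamma/\tau$ and use $\sqrt{1+j\tau}/\tau\ge\sqrt j$. $\square$

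We now prove the upper bound. Suppose that $nI_D(\gamma)\ge B+6D$. This holds with the number of bags stated in the theorem.

**Step 1: some trial function carries signal.** By (F2), with probability at least $0.99$, all $h,h'\in\mathcal H$ satisfy $\bar P(h\ne h')\le2\hat P(h\ne h')+p\gamma$. Fix such a $\hat P$. We have $P_z\le\bar P/p$, and $\gamma\le4\cdot4^{-k}$ for $k\le k_0$. Together with (F1), this gives, for $g\in\mathcal G_k$,
$$\|g\|^2\le2^{-k}/16,\qquad\|g\|_\infty\le2^{k/2},\qquad\log|\mathcal G_k|\le Ad'(k+1). \tag{7}$$

Let $\beta\le1/2$ be the largest $|\Delta(g)|$ among trial functions, attained at $g^*$. For $h\in\mathcal H$, let $h_k$ be a nearest point of $\mathcal H_k$. Then $2^{k/2}(h_k-h_{k-1})/16\in\mathcal G_k$ and $P_z(h\ne h_{k_0})\le3\gamma$. Telescoping gives
$$|\Delta(h)|\le6\gamma+16\beta\sum_{k\ge0}2^{-k/2}\le6\gamma+55\beta.$$
Since $\Delta^*\ge400\gamma$, we obtain $\beta\ge6\gamma$.

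By Lemmas 12(b) and 14, except with probability $0.04$, some pair $(g^*,j^*)$ satisfies (6). Write $s^*=|\langle a_{g^*,j^*},v\rangle|$.

**Step 2: all scores concentrate.** Condition on $(Z,Y)$, the $t_j$, the set $\{i:F_i=1\}$, and the points $X_i,X_i'$ in that fold. Each $a=a_{g,j}$ is now fixed and supported outside fold 1, with $\|a\|_2\le1$ and $\|a\|_\infty\le\kappa$. The remaining coordinates are independent, and their folds are uniform on $\{2,3\}$.

For $g\in\mathcal G_k$, let $x=A(d'(k+1)+\log j)$. Apply Bernstein's and Hoeffding's inequalities, using (5) and (7), and take a union bound. With probability at least $0.98$, all $k,g,j$ satisfy
$$\big|\langle a,\xi^2(g)\rangle-\tfrac12\Delta(g)\langle a,v\rangle\big|\le A\big(2^{-k/2}\sqrt x+\kappa2^{k/2}x\big)\le e_j, \tag{8}$$
$$\Big|\sum_{F_i=3}a_iv_i-\tfrac12\langle a,v\rangle\Big|\le A\sqrt x\le A_1\sqrt{d'}/\gamma+e_j. \tag{9}$$
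The last inequalities hold for a sufficiently large universal $A_1$, because $2^{-k}(k+1)\le1$, $\gamma2^{k/2}(k+1)\le4$, and $\log j\le\sqrt j$. This choice of $A_1$ does not depend on $A_0$.

**Step 3: the selected pseudo-labels are good.** Let $\hat s=|\langle\hat a,v\rangle|$. The selection rule, (8), and $|\Delta(\hat g)|\le\beta$ give
$$\tfrac12\beta\hat s-e_{\hat\jmath}\ \ge\ \tfrac12\beta s^*-3e_{j^*}\ \ge\ \tfrac14\beta s^*.$$
The last step follows from (6) when $A_0\ge(9600A_1)^2$. Since $\beta\le1$, we have $\hat s/2\ge s^*/4+e_{\hat\jmath}$.

Put $s=\sum_{F_i=3}\hat a_iv_i$. For $A_0\ge(32000A_1)^2$, (9) and (6) imply
$$|s|\ge\frac{s^*}4-\frac{A_1\sqrt{d'}}{\gamma}\ge\frac{\sqrt B}{32000\gamma}\ge\frac{\sqrt{A_0d}}{80\varepsilon}.$$

**Step 4: uniform estimation.** Condition on everything except the points $X_i,X_i'$ of fold 3. Then $\hat a$ and $s$ are fixed, and $\mathbb E\hat\Delta(h)=s\Delta(h)$ by (5). By (F3) and Markov's inequality, with probability at least $0.99$,
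$$\sup_h|\hat\Delta(h)-s\Delta(h)|\le A\sqrt d.$$
For $A_0$ large enough, division by $|s|$ proves (3). It follows that $|\Delta(\hat h)|\ge\Delta^*-\varepsilon$. The failure probabilities sum to at most $0.08$.

**The independent case.** Here (1) and data processing give $I_D(\gamma)\le K\gamma^2\pi(1-\pi)\le K\gamma^2p$. Hence $N\ge B/(\gamma^2p)$, which exceeds the sample size needed for $\hat P$ when $A_0$ is large. The features of $2n$ additional bags therefore supply all unlabeled points. $\square$

### A.3 Proof of Theorem 7

**Lower bound.** Let $w$ attain $I_d^*(32\varepsilon)$, and let $m=\lfloor d/2\rfloor$. On $2m$ shattered points, set $P_z(j,u)=(1+u\sigma_jw(z))/(2m)$, where $\sigma\in\{\pm1\}^m$ is uniform. Simulate bags from $(U,Y)$ by setting $X_i=(J_i,\sigma_{J_i}U_i)$ with uniform $J_i$. Under $\mathbf Q_w$ they follow these distributions. Under $\mathbf Q_0$ they are independent of $\sigma$.

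For $b\in\{\pm1\}^m$, choose $h_b\in\mathcal H$ with $h_b(j,u)=[u=b_j]$. Then $\Gamma(h_b)=w\langle\sigma,b\rangle/(2m)$. Let $V$ be the span of the $C$ coordinates of $b\mapsto\hat\Gamma(h_b)$. Let $E$ be the event that $b\mapsto\langle\sigma,b\rangle/m$ is within $1/16$ of $V$ in the supremum norm. Linear error $\varepsilon$ implies $\mathbf Q_w(E)\ge9/10$.

The ball of radius $17/16$ in $V$ is covered by $35^C$ balls of radius $1/16$. If $\sigma$ and $\sigma'$ have approximants in the same small ball, then $\sup_b|\langle\sigma-\sigma',b\rangle|\le m/4$. Their Hamming distance is then at most $m/8$. By Hoeffding's inequality and $d\ge100C$,
$$\mathbf Q_0(E)\le35^Ce^{-9m/32}\le e^{-d/10}.$$
Lemma 11 with $D=d$ completes the proof.

**Upper bound.** The learner tests which linear combinations of hypotheses lie in the kernel of $\Gamma$. Set $\gamma=\varepsilon/(6C)$ and $\eta=\min\{\gamma,1/N\}$.

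By (F1) and (F2), unlabeled data yield a subclass $\mathcal H_0$ with $\log|\mathcal H_0|\le Ad\log(1/p\gamma)$. With probability at least $0.99$, they also assign to every $h$ a representative $h_0\in\mathcal H_0$ with $\max_zP_z(h\ne h_0)\le\gamma$.

Let $\mathcal F$ consist of the formal combinations $f=\sum_{j=0}^Cc_jh_j$ with $h_j\in\mathcal H_0$, where each $c_j$ is a multiple of $\eta/(C+1)$ and $|c_j|\le1/(C+1)$. Let $\mathcal W$ be a $1/N$-net, in the supremum norm, of the probes with $\|w\|_\infty\ge2\gamma$. We can take $|\mathcal W|\le(3N)^C$. Set $B=A\log(|\mathcal F||\mathcal W|)$ and $t=\log(200|\mathcal W|)$. Then
$$B/d+t\le AC\log(nK/p\varepsilon).$$

For $w\in\mathcal W$, construct $G_w$ by (2) from the probe $w/2$. Since $I_d(w/2)\ge I_d^*(\gamma)$, Lemma 12(b) applies with $D=d$. With probability at least $0.99$,
$$G_w(0)-G_w(w(Z))\ge\sqrt B/4\qquad\text{for all }w\in\mathcal W.$$

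For each $f\in\mathcal F$, draw independent signs $U_i^f$ with means $f(X_i)-f(X_i')$. Given $(Z,Y)$, the vector $U^f$ has a product law with means $\Gamma(f)_{Z_i}$. By Lemma 12(a), with probability at least $0.99$, every $G_w(U^f)$ is within $\sqrt B/16$ of its conditional mean. *Accept* $f$ if
$$G_w(U^f)\ge G_w(0)-\sqrt B/8\qquad\text{for all }w\in\mathcal W.$$
Changing every mean by at most $1/N$ changes $G_w$ by at most $2<\sqrt B/16$. Consequently, every $f$ with $\|\Gamma(f)\|_\infty\le\eta$ is accepted, and no $f$ with $\|\Gamma(f)\|_\infty\ge2\gamma$ is accepted.

Choose any $\hat\Gamma:\mathcal H_0\to[-1,1]^C$ such that every $f\in\mathcal F$ with $\|\sum_jc_j\hat\Gamma(h_j)\|_\infty\le\eta$ is accepted. The true $\Gamma$ is one such map. Extend $\hat\Gamma$ to $\mathcal H$ through the representatives.

Choose $h_1,\dots,h_k\in\mathcal H_0$ whose images form a basis of maximal volume for the span of $\hat\Gamma(\mathcal H_0)$. Let $M$ satisfy $M\hat\Gamma(h_j)=\Gamma(h_j)$. By Cramer's rule, each $h\in\mathcal H_0$ has $\hat\Gamma(h)=\sum_j\alpha_j\hat\Gamma(h_j)$ with $|\alpha_j|\le1$.

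Round the coefficients of $(h-\sum_j\alpha_jh_j)/(C+1)$ toward zero to obtain a member of $\mathcal F$. Rounding changes its images under $\Gamma$ and $\hat\Gamma$ by at most $\eta$. The rounded combination is therefore accepted, and
$$\|\Gamma(h)-M\hat\Gamma(h)\|_\infty\le(C+1)(2\gamma+\eta).$$
Passing from $\mathcal H_0$ to $\mathcal H$ adds at most $2\gamma$. The total is at most $(3C+5)\gamma\le\varepsilon$. $\square$

### A.4 Proofs of Propositions 8–10

In the independent case, let $\phi_S=\prod_{i\in S}\frac{Z_i-\pi}{\sqrt{\pi(1-\pi)}}$ and $\rho=\pi(1-\pi)\gamma^2$. Expanding $L_w$ in the signs gives
$$\chi^2:=\mathbb E_{Q_0}(L_w-1)^2=\sum_{S\ne\emptyset}\rho^{|S|}\,\mathbb E\big(\mathbb E[\phi_S\mid Y]^2\big).$$
By (1), $I_D\le\mathrm{KL}\le\chi^2$.

*Proof of Proposition 8.* For binary $Y$, we have $\mathbb E(\mathbb E[\phi_S\mid Y]^2)=(\mathbb E\,Y\phi_S)^2/\operatorname{Var}Y$. Thus $\chi^2=S_T(\rho)$. Also $L_w(u,y)=\Pr(y\mid u)/\Pr(y)\le1/q$, so
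$$I_D\ge\mathbb E_{Q_0}\frac{(L_w-1)^2}{(\sqrt{L_w}+1)^2}\ge\frac q4\chi^2.\qquad\square$$

*Proof of Proposition 9.* By data processing, it suffices to take $Y=\sum_iZ_i$. For $|S|=k$, the conditional expectation $\mathbb E[\phi_S\mid Y]$ is the average of the $\binom Kk$ orthonormal functions $\phi_{S'}$ with $|S'|=k$. Hence $\chi^2=\sum_{k=1}^K\rho^k\le\gamma^2/3$. $\square$

*Proof of Proposition 10.* Given $\theta$, the signs are i.i.d. with mean $\mu=\gamma(\theta-\pi)$. Let $i(\mu)$ be the divergence of Definition 4 for one such sign. By (1), $\mu^2/6\le i(\mu)\le\mu^2$. Therefore
$$I_D(\gamma)=D\,\mathbb E\big[1-(1-i(\mu)/D)^K\big]\asymp\mathbb E\min\{D,K\mu^2\}.\qquad\square$$

## B Preliminary: standard inequalities

**(F1)** For every distribution $P$ and $\delta\in(0,1)$, the class $\mathcal H$ has a $\delta$-net of size at most $(A/\delta)^d$ in the distance $P(h\ne h')$ (Haussler, 1995).

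**(F2)** Let $\delta\le1/2$, and let $\hat P$ be the empirical measure of at least $Ad\log(1/\delta)/\delta$ points from $P$. With probability at least $0.99$, all $h,h'\in\mathcal H$ satisfy $P(h\ne h')\le2\hat P(h\ne h')+\delta$. This is the relative deviation bound (Vapnik, 1998, Chapter 4).

**(F3)** For independent $X_i$, not necessarily identically distributed, and fixed weights $a_i$,
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_ia_i\big(h(X_i)-\mathbb Eh(X_i)\big)\Big|\le A\sqrt d\,\|a\|_2.$$
This follows from symmetrization and Dudley's inequality, with (F1) applied to the empirical measure weighted by $a_i^2$ (Boucheron et al., 2013, Chapter 13).

**(F4)** Suppose that $\sum_i(G(u)-G(u^i))^2\le V$ for every $u\in\{\pm1\}^N$. Under every product measure, $\operatorname{Var}G\le V/4$ and $\Pr(|G-\mathbb EG|>x)\le2e^{-x^2/(2V)}$ (Boucheron et al., 2013, Theorems 3.1 and 6.7).

**(F5)** Let $T_\rho f(u)=\mathbb Ef(\omega_1u_1,\dots,\omega_Nu_N)$, where the $\omega_i$ are independent signs of mean $\rho\in(0,1]$. Under the uniform measure, $\|T_\rho f\|_{1+\rho^{-2}}\le\|f\|_2$. This is the hypercontractive inequality (O'Donnell, 2014, Chapter 9).
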